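# THE RECENTERED BOOTSTRAP IS NEARLY MINIMAX FOR PLUG-IN STATISTICS OF BOUNDED SCALE

Claude

*Autonomous unpublished manuscript*

Let $\hat F_n$ be the empirical d.f. of an i.i.d. sample from $F$, let $T_n$ be any measurable real functional, and let $H_n(x,F)$ be the d.f. of $n^{1/2}\{T_n(\hat F_n)-T_n(F)\}$. Suppose only that this difference is bounded in probability, uniformly over the Kolmogorov ball of radius $cn^{-1/2}$ about $F$, where $3\le c\le n^{1/2}$. Let $\varepsilon$ be the minimax risk over the ball for estimating $H_n$ in a smoothed supremum norm. We prove that, after a nonrandom translation, the bootstrap estimate has risk at $F$ of order at most $\varepsilon+c^{-2}$, up to a power of $\log c$. The translation cannot be omitted, but it can be estimated with the same accuracy. Under the same assumption, the statistic has a quadratic von Mises expansion and a smoothed Edgeworth expansion, with errors of that order. No differentiability, limit law or expansion is assumed.

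*AMS subject classification.* Primary 62G09; secondary 62C20, 62E20.

*Key words and phrases.* Bootstrap, minimax risk, Edgeworth expansion, Wright–Fisher chain, concentration.

## 1. Introduction

Consider i.i.d. observations $X_1,\dots,X_n$ with d.f. $F$ and empirical d.f. $\hat F_n$. For a real functional $T_n$, write $H_n(x,F)$ for the d.f. of the *root*

$$n^{1/2}\{T_n(\hat F_n)-T_n(F)\}. \tag{1.1}$$

Since $T_n$ may depend on $n$, the factor $n^{1/2}$ is only a convention. Efron's (1979) bootstrap estimates $H_n(x,F)$ by $H_n(x,\hat F_n)$.

Beran (1982) showed that no competitor does better, in a local asymptotic minimax sense, when $H_n$ has a locally uniform Edgeworth expansion with smooth coefficients. See also Singh and Babu (1990). That hypothesis selects statistics for which the bootstrap is expected to work in the first place. Two questions remain.

(a) For other statistics, can a competitor succeed where the bootstrap fails, or converge at a faster rate?

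(b) Is regularity of the statistic a convenience for the proof, or is it forced by the existence of a good estimate of $H_n$?

Published converse results concern special classes. Giné and Zinn (1989) and Mammen (1992) characterize bootstrap consistency for linear statistics. Dümbgen (1993) and Fang and Santos (2019) treat directionally differentiable functionals, and Beran (1997) treats parametric models. Leeb and Pötscher (2008) show that the laws of post-model-selection estimators cannot be estimated locally uniformly.

The work closest to (a) is that of Austern and Syrgkanis (2020). For statistics approximable by three times differentiable functions with small derivatives, they show that stability under shifts of the sample makes the centered bootstrap consistent. They also give conditions under which instability defeats every method.

This paper treats an arbitrary $T_n$. Its one assumption is that the root stays below a bound $M$ with probability $0.999$, under every distribution within Kolmogorov distance $cn^{-1/2}$ of $F$, where $3\le c\le n^{1/2}$. The loss is Beran's smoothed supremum norm $\|\cdot\|_v$, with an infinitely differentiable kernel $v$. Let $\varepsilon_n(F,c)$ be the minimax risk over the ball, among all estimates. Theorem 2 gives a nonrandom number $\beta$ such that

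$$E_F\|H_n(\cdot+\beta,\hat F_n)-H_n(\cdot,F)\|_v\le C(\log c)^\kappa\{\varepsilon_n(F,c)+c^{-2}\}. \tag{1.2}$$

Here $\kappa$ is an absolute constant, and $C$ depends only on $M$, $v$ and the dimension of the observations.

The inequality holds for finite $n$. Taking $c$ proportional to $n^{1/2}$ shows that the translated bootstrap matches, up to logarithms, every rate down to $n^{-1}$ that a competitor attains on a fixed neighborhood where the scale bound holds. Apart from logarithms, all that the competitor can contribute is a bias correction. Theorem 1 answers (b): under the same assumption, the root is a U-statistic of degree two and has a smoothed Edgeworth expansion, up to errors of the size of the right side of (1.2).

The translation in (1.2) is necessary. Let $F$ be continuous on the line. Let $p$ be the vector of atoms of a distribution $G$, and put $T_n(G)=(\sum_x p_x^2)^{1/2}$. The atoms $\hat p$ of the empirical d.f. satisfy $E_G\sum_x(\hat p_x-p_x)^2\le n^{-1}$, so the scale bound holds everywhere with $M=32$. Put

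$$t=n\sum_x p_x^2,\qquad \hat t=n^{-1}\#\{(i,i'):i\ne i',\ X_i=X_{i'}\}.$$

The root equals $(1+\hat t)^{1/2}-t^{1/2}$. We have $E_G\hat t=(1-n^{-1})t$ and $\operatorname{Var}_G\hat t\le(4\max_x p_x+2/n)t$. Hence

$$E_G(\hat t^{1/2}-t^{1/2})^2\le 4\max_x p_x+3/n. \tag{1.3}$$

In the ball, $\max_x p_x\le 2cn^{-1/2}$. The point mass at $(1+\hat t)^{1/2}-\hat t^{1/2}$ therefore estimates $H_n$ with maximum risk $O(c^{1/2}n^{-1/4})$. Yet $H_n(\cdot,F)$ is the point mass at $1$, while (1.3) with $G=\hat F_n$ shows that the bootstrap distribution concentrates at $2^{1/2}-1$.

The proofs iterate the bootstrap $k$ times, where $1/k$ is roughly the minimax risk. Iterated resampling is a familiar tool for reducing the bias of smooth functionals (Hall and Martin, 1988; Koltchinskii, 2022). Here it is used to prove smoothness, in the spirit of the inverse theorems for the binomial model discussed by Jiao, Han and Weissman (2017). After $k$ steps the functional fluctuates by about $k^{1/2}$, but only a fraction of about $2/k$ of the observations is still represented. Interactions of order $r$ in the original statistic can therefore have size only about $k^{(1-r)/2}$, for $r=1,2,3$.

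Section 2 derives the theorems from three properties of iterated resampling. Section 3 proves those properties.

## 2. Nearly optimal estimates

### 2.1 *Risk and scale*

Let $\mathscr F$ consist of all d.f.'s concentrated on a fixed Borel subset of $R^d$. Functionals and statistics are assumed Borel measurable. Write $\|\cdot\|$ for the supremum norm and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Put

$$B_n(F,c)=\{G\in\mathscr F:\|G-F\|\le cn^{-1/2}\}.$$

Fix a symmetric, infinitely differentiable probability density $v$ on the line, with compact support. A subscript $v$ denotes convolution with $v$, and $\|h\|_v=\|h_v\|$. Translating a d.f. by $y$ moves it by at most $\|v\|\,|y|$ in this norm. Define

$$\varepsilon_n(F,c)=\inf_{\tilde H}\ \sup_{G\in B_n(F,c)}E_G\|\tilde H-H_n(\cdot,G)\|_v. \tag{2.1}$$

The infimum is over all estimates $\tilde H$ whose values are bounded functions. These estimates may depend on $F$ and $c$.

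**ASSUMPTION 1.** The radius satisfies $3\le c\le n^{1/2}$, and for every $G$ in $B_n(F,c)$,

$$P_G\{n^{1/2}|T_n(\hat F_n)-T_n(G)|>M\}\le 10^{-3}. \tag{2.2}$$

If the $T_n$ are uniformly Lipschitz in the supremum norm, (2.2) holds on all of $\mathscr F$ with a fixed $M$. For plug-in statistics, Beran's first-order expansion also implies (2.2), for every fixed $c$ and all large $n$, with $M$ independent of $c$.

Throughout, put

$$\delta=\varepsilon_n(F,c)+c^{-2},\qquad \lambda=\log c,\qquad K=\lambda^3 .$$

The mean of $H_{n,v}(\cdot,G)$ clipped at $\pm K$, and the corresponding centered distribution, are

$$b(G)=K-\int_{-K}^K H_{n,v}(x,G)\,dx,\qquad H_n^\circ(x,G)=H_n(x+b(G),G). \tag{2.3}$$

Constants $C$ depend at most on $d,v,M$, and exponents $\kappa$ are absolute. Both may change from line to line. The notation $A\prec B$ means $|A|\le C\lambda^\kappa B$. When a Fourier variable $s$ is present, $A\prec_s B$ means $|A|\le C\{\lambda(1+|s|)\}^\kappa B$.

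The Fourier transform of $v$ decreases faster than any power. The inversion formula therefore gives the following rule for functions of bounded variation vanishing at $-\infty$:

$$\int e^{\mathrm isx}\,d(H-H')(x)\prec_s\delta|s|\quad\text{implies}\quad\|H-H'\|_v\prec\delta. \tag{2.4}$$

Call a functional $f$ *estimable to within $\zeta$* on a set $B$ if some statistic $\hat f(X_1,\dots,X_n)$ satisfies

$$P_G\{|\hat f-f(G)|>\zeta\}\le10^{-3}\qquad\text{for all }G\in B.$$

Assumption 1 implies that $T=n^{1/2}T_n$ is estimable to within $M$ on $B_n(F,c)$. Choose $\tilde H$ with maximum risk at most $\delta$, and put $\tilde b=K-\int_{-K}^K\tilde H_v$. Markov's inequality, applied to $\tilde b$ and $\tilde H_v(x+\tilde b)$, shows that

$$b\ \text{ and each }\ H^\circ_{n,v}(x,\cdot)\ \text{ are estimable to within }CK\delta\text{ on }B_n(F,c). \tag{2.5}$$

### 2.2 *Three properties of iterated resampling*

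Let $X=(X_1,\dots,X_n)$ be a sample from $F$. Let $\pi_1,\pi_2,\dots$ be independent uniform random maps of $[n]=\{1,\dots,n\}$ into itself, independent of $X$. Put $\alpha_j=\pi_1\circ\cdots\circ\pi_j$, and let $G_j$ be the empirical d.f. of $X_{\alpha_j(1)},\dots,X_{\alpha_j(n)}$. Set $G_0=\hat F_n$ and $G_{-1}=F$. Given the past, $G_j$ is the empirical d.f. of a sample of size $n$ from $G_{j-1}$. We abbreviate $j+1$ to $J$.

The first property is that estimable functionals concentrate along this chain.

**PROPOSITION 1.** *There is a constant $c_0$, depending only on $d$, with the following property. Suppose $c_0\le c\le n^{1/2}$ and $0\le j\le c^2\lambda^{-3}$. If $f$ is estimable to within $\zeta>0$ on $B_n(F,c/2)$, then for some number $\mu$,*

$$P\{G_j\in B_n(F,c/2),\ |f(G_j)-\mu|\le\zeta\lambda^2J^{1/2}\}\ge1-c^{-20}.$$

For a random variable $W$, put

$$D_0W=E(W\mid X)-EW,\qquad D_1W=E(W\mid X,\pi_1)-E(W\mid X).$$

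Its first two Hoeffding kernels are

$$\psi_W(x)=E(W\mid X_1=x)-EW,$$

$$q_W(x,y)=E(W\mid X_1=x,X_2=y)-\psi_W(x)-\psi_W(y)-EW.$$

For functions $\psi$ and $q$, define

$$L_0(\psi)=\sum_i\psi(X_i),\qquad L_1(\psi)=\sum_i\psi(X_{\pi_1(i)})-L_0(\psi),\qquad Q(q)=\sum_{i<i'}q(X_i,X_{i'}).$$

The second property is that a function of a distant generation depends almost linearly on the sample and on the first resample, with the same kernel in both cases.

**PROPOSITION 2.** *Let $0\le j\le n$, and let $W$ be a function of $G_j$ with $|W|\le1$. Then*

$$\|L_0(\psi_W)\|_2\le CJ^{-1/2},\qquad \|\psi_W\|\le CJ^{-1},$$

$$\|D_rW-L_r(\psi_W)\|_2\le CJ^{-1}\quad(r=0,1),$$

$$\|D_0W-L_0(\psi_W)-Q(q_W)\|_2\le CJ^{-3/2}.$$

The third property compares the effects of the nonlinear parts at the two stages.

**PROPOSITION 3.** *Let $j$ and $W$ be as in Proposition 2. Let $t\ge1$, and let $\psi$ be a real function with $E\psi(X_1)=0$, $nE\psi^2(X_1)\le t^2$ and $\|\psi\|\le tJ^{-1/2}$. Put $L_r=L_r(\psi)$. For every real $s$,*

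$$|E(e^{\mathrm isL_1}D_1W)-E(e^{\mathrm isL_0}D_0W)|\le C\{t(1+|s|)\}^\kappa J^{-3/2}\log(2J), \tag{2.6}$$

$$|E(e^{\mathrm isL_1}L_1)-E(e^{\mathrm isL_0}L_0)|\le C\{t(1+|s|)\}^\kappa J^{-1}. \tag{2.7}$$

### 2.3 *Estimability forces an expansion*

Let $\Phi_\sigma$ be the $N(0,\sigma^2)$ d.f., and write $\psi_i=\psi(X_i)$.

**THEOREM 1.** *Under Assumption 1 there are a function $\psi$ and a symmetric function $q$, with $E_F\psi_1=0$ and $E_Fq(x,X_1)=0$, such that under $F$*

$$nE\psi_1^2\prec1,\qquad\|\psi\|\prec\delta^{1/2},\qquad\|Q(q)\|_2\prec\delta^{1/2}, \tag{2.8}$$

$$E\min\Big[1,\big(n^{1/2}\{T_n(\hat F_n)-T_n(F)\}-b(F)-L_0(\psi)-Q(q)\big)^2\Big]\prec\delta^2. \tag{2.9}$$

*Put $\sigma^2=nE\psi_1^2$ and $\gamma=nE\psi_1^3+3n(n-1)E\{\psi_1\psi_2q(X_1,X_2)\}$. Then $\gamma\prec\delta^{1/2}$ and*

$$\|H_n^\circ(\cdot,F)-\Phi_\sigma+\gamma\Phi_\sigma'''/6\|_v\prec\delta. \tag{2.10}$$

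*When $\sigma=0$, the term containing $\gamma$ is zero.*

**PROOF.** Let $k=\lfloor\delta^{-1}\lambda^{-3}\rfloor$. If $k=0$, or if $c$ is below a constant depending on $d,v,M$, then $1\prec\delta$ and we may take $\psi=q=0$. Assume therefore that $c$ is large and $k\ge1$. Note that $k\le c^2\lambda^{-3}$, that $k^{-1}\prec\delta$, and that $n^{-1}\le\delta$.

Let $G\in B_n(F,c/2)$, so that $B_n(G,c/2)\subset B_n(F,c)$. Apply Proposition 1 at $G$, with $j=0$ and $f=T$. By (2.2), the resulting center is within $M\lambda^2+M$ of $T(G)$. Consequently

$$P_G\{|T(\hat F_n)-T(G)|>K/2\}\le c^{-20}. \tag{2.11}$$

Let $\tau$ be the convolution of $v$ with $x\mapsto\max\{-K,\min(x,K)\}$. Then $|\tau|\le K$, $\tau(x)=x$ for $|x|\le K/2$, and $b(G)=\int\tau\,dH_n(\cdot,G)$. Define

$$\Delta_j=T(G_j)-T(G_{j-1}),\qquad \xi_j=\tau(\Delta_j)-b(G_{j-1}),\qquad \Sigma=\sum_{j=0}^k\xi_j .$$

The $\xi_j$ are martingale differences. Hence $D_0\Sigma=\xi_0$ and $D_1\Sigma=\xi_1$.

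Apply Proposition 1 to $-b(G_j)$ for $0\le j<k$, using (2.5), and to $T(G_k)$. Call the centers $\mu_j$. The deviation bounds are

$$A_j=CK\delta\lambda^2(j+1)^{1/2}\quad(j<k),\qquad A_k=M\lambda^2(k+1)^{1/2}.$$

Let $W_j$ be $-b(G_j)-\mu_j$ for $j<k$ and $T(G_k)-\mu_k$ for $j=k$, in each case clipped at $\pm A_j$. Put $W=\sum_{j=0}^kW_j$.

By Proposition 1 and (2.11), there is an event of probability at least $1-c^{-17}$ on which no clipping occurs and $\tau(\Delta_j)=\Delta_j$ for all $j\le k$. On that event the $\Delta_j$ telescope, so $\Sigma-W$ is constant. Everywhere, $|\Sigma-W|\le c^3$. Thus $\operatorname{Var}(\Sigma-W)\le4c^{-11}$, and

$$\|\xi_r-D_rW\|_2\le\delta\qquad(r=0,1). \tag{2.12}$$

The choice of $k$ gives

$$\sum_{j=0}^k\frac{A_j}{(j+1)^{1/2}}\prec1,\qquad\sum_{j=0}^k\frac{A_j}{j+1}\prec\delta^{1/2},\qquad\sum_{j=0}^k\frac{A_j}{(j+1)^{3/2}}\prec\delta. \tag{2.13}$$

Take $\psi=\psi_W$ and $q=q_W$, and drop the arguments of $L_0,L_1,Q$. Apply Proposition 2 to each $W_j/A_j$ and sum. This gives the first two bounds in (2.8), together with

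$$\|\xi_r-L_r\|_2\prec\delta^{1/2}\quad(r=0,1),\qquad\|\xi_0-L_0-Q\|_2\prec\delta. \tag{2.14}$$

The last bound in (2.8) follows from (2.14), and (2.9) follows from (2.14) and (2.11).

For the Edgeworth expansion, write $q_{12}=q(X_1,X_2)$. By (2.8) and the Cauchy–Schwarz inequality,

$$nE|\psi_1|^3\prec\delta^{1/2},\qquad nE\psi_1^4\prec\delta,\qquad n^2E|\psi_1\psi_2q_{12}|\prec\delta^{1/2}.$$

In particular $\gamma\prec\delta^{1/2}$. Put $\varphi=Ee^{\mathrm is\psi_1}$. Taylor's formula and (2.14) give

$$Ee^{\mathrm is\xi_0}-\varphi^n-\mathrm isE(Qe^{\mathrm isL_0})\prec_s\delta|s|.$$

Since $q$ is degenerate,

$$E(Qe^{\mathrm isL_0})=\binom n2\varphi^{n-2}E\{q_{12}(e^{\mathrm is\psi_1}-1)(e^{\mathrm is\psi_2}-1)\}.$$

Replacing the last two factors by $-s^2\psi_1\psi_2$ costs at most $|s|^3\|\psi\|\,n^2E|\psi_1\psi_2q_{12}|\prec_s\delta$.

For $z,z_0$ in the unit disc,

$$|z^m-z_0^m-mz_0^{m-1}(z-z_0)|\le m^2|z-z_0|^2. \tag{2.15}$$

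Use this with $z=\varphi$ and $z_0=\exp\{-s^2\sigma^2/(2n)\}$, for which $n(\varphi-z_0)+\mathrm is^3nE\psi_1^3/6\prec s^4\delta$. Collecting terms,

$$Ee^{\mathrm is\xi_0}-e^{-s^2\sigma^2/2}(1-\mathrm is^3\gamma/6)\prec_s\delta|s|.$$

The d.f. of $\xi_0$ is within $c^{-20}$ of $H_n^\circ(\cdot,F)$, so (2.4) proves (2.10). ∎

### 2.4 *The bootstrap against all competitors*

**THEOREM 2.** *Under Assumption 1,*

$$E_F\|H_n^\circ(\cdot,\hat F_n)-H_n^\circ(\cdot,F)\|_v\le C(\log c)^\kappa\{\varepsilon_n(F,c)+c^{-2}\}. \tag{2.16}$$

*Moreover, (1.2) holds with $\beta=E_Fb(\hat F_n)-b(F)$. The exponent $\kappa$ is absolute, and $C$ depends only on $d$, $v$ and $M$.*

**PROOF.** Dispose of the trivial cases as before, and keep the notation of the preceding proof. We bound first the bias of the centered bootstrap estimate, then its fluctuation.

Since $\|\psi\|\prec\delta^{1/2}$ and $k\le1/\delta$, the hypotheses of Proposition 3 hold for all $j\le k$ with a common $t\prec1$. Apply (2.6) to each $W_j/A_j$ and sum, using (2.12) and (2.13). This gives

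$$E(\xi_1e^{\mathrm isL_1})-E(\xi_0e^{\mathrm isL_0})\prec_s\delta.$$

Inequality (2.7) with $j=k$, and its integral from $0$ to $s$, give

$$E(L_1e^{\mathrm isL_1})-E(L_0e^{\mathrm isL_0})\prec_s\delta,\qquad Ee^{\mathrm isL_1}-Ee^{\mathrm isL_0}\prec_s\delta|s|.$$

By (2.14), for $r=0,1$,

$$Ee^{\mathrm is\xi_r}-Ee^{\mathrm isL_r}-\mathrm isE\{(\xi_r-L_r)e^{\mathrm isL_r}\}\prec s^2\delta.$$

Together these yield $Ee^{\mathrm is\xi_1}-Ee^{\mathrm is\xi_0}\prec_s\delta|s|$.

The unconditional d.f. of $\Delta_1-b(G_0)$ is $E_FH_n^\circ(\cdot,\hat F_n)$, and this variable equals $\xi_1$ with probability at least $1-c^{-17}$. Hence (2.4) gives

$$\|E_FH_n^\circ(\cdot,\hat F_n)-H_n^\circ(\cdot,F)\|_v\prec\delta. \tag{2.17}$$

Next fix $x$. By (2.5) and Proposition 1 with $j=0$, the variable $H^\circ_{n,v}(x,\hat F_n)$ is within $CK\lambda^2\delta$ of a constant, except with probability $c^{-20}$. Since it takes values in $[0,1]$, outside the same event

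$$H^\circ_{n,v}(x,\hat F_n)-E_FH^\circ_{n,v}(x,\hat F_n)\prec\delta. \tag{2.18}$$

The expectation here is a continuous d.f. in $x$. Apply (2.18) simultaneously at its quantiles of orders $l/\lceil c^2\rceil$, for $0<l<\lceil c^2\rceil$. By monotonicity, (2.18) then holds for all $x$ at once, except with probability $c^{-18}$. Combined with (2.17), this proves (2.16).

In the same way, $E_F|b(\hat F_n)-E_Fb(\hat F_n)|\prec\delta$. We may therefore replace the random centering in (2.16) by its mean, which gives (1.2). ∎

**COROLLARY 1.** *Let $3\le c\le n^{1/2}$, and suppose (2.2) holds on $B_n(F,2c)$. There is a real statistic $\hat\beta$ such that*

$$\sup_{G\in B_n(F,c)}E_G\|H_n(\cdot+\hat\beta,\hat F_n)-H_n(\cdot,G)\|_v\le C(\log c)^\kappa\{\varepsilon_n(F,2c)+c^{-2}\}.$$

*In particular, suppose $n\ge9$ and (2.2) holds on all of $\mathscr F$. Let $\varepsilon_n$ be the minimax risk over $\mathscr F$. Then a recentered bootstrap has maximum risk at most $C(\log n)^\kappa(\varepsilon_n+n^{-1})$.*

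**PROOF.** Form $\tilde b$ from an estimate whose maximum risk on $B_n(F,2c)$ is within $c^{-2}$ of the minimax risk. Put $\hat\beta=b(\hat F_n)-\tilde b$. The two functions to be compared are $H_n^\circ(\cdot-\tilde b,\hat F_n)$ and $H_n^\circ(\cdot-b(G),G)$. Apply (2.16) at $G$, and use

$$E_G|\tilde b-b(G)|\le2K\{\varepsilon_n(F,2c)+c^{-2}\}.$$

For the last assertion take $c=n^{1/2}$. ∎

**COROLLARY 2.** *Suppose that for every fixed $c$, (2.2) holds on $B_n(F,c)$ for all large $n$, with $M$ independent of $n$ and $c$. Suppose also that $\varepsilon_n(F,c)\to0$ for every $c$, and that $H_n(\cdot,F)$ converges weakly to a d.f. $H$. Then $H$ is normal, possibly degenerate. If it is nondegenerate, there are constants $\beta_n$ such that*

$$\|H_n(\cdot+\beta_n,\hat F_n)-H_n(\cdot,F)\|\to0\quad\text{in probability}.$$

**PROOF.** Let $c=c_n$ tend to infinity so slowly that Assumption 1 holds and $\delta\le2c_n^{-2}$. By (2.10), there are normal laws whose $\|\cdot\|_v$ distance from $H$ tends to zero. By (1.2), the same holds in probability for the translated bootstrap laws.

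Convergence of d.f.'s to $H$ in $\|\cdot\|_v$ implies tightness. It then implies weak convergence, because the Fourier transform of $v$ has only isolated zeros. Thus $H$ is normal, and Pólya's theorem gives the last assertion. ∎

**REMARKS.**

(a) Suppose (2.2) holds with fixed $M$ on a ball of fixed radius about $F$. If some estimate has maximum risk $O(n^{-a})$ there, with $0<a\le1$, then a recentered bootstrap has maximum risk $O(n^{-a}\log^\kappa n)$ on the ball of half that radius. This includes rates faster than $n^{-1/2}$.

(b) If $b$ varies by at most $\delta$ on $B_n(F,c)$, then $\beta\prec\delta$. In that case (1.2) holds for the bootstrap with no translation.

(c) Under the scale bound of Corollary 2, a root (1.1) with a nonnormal limit law admits no estimate of $H_n$ that is uniformly consistent on every ball $B_n(F,c)$. This covers subsampling and every other modification of the bootstrap.

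(d) The results have limits.

- Errors are measured at the worst-case scale of the root over the ball. For the sample median that scale grows with $c$.
- Smaller models, such as classes of smooth densities, are not covered. Neither are studentized roots.
- The bound gives a rate $n^{-a}$ only when $c$ is at least of order $n^{a/2}$.
- Unlike Beran's theorem for regular statistics, Theorem 2 gives no exact constant. We do not know whether its logarithmic factor can be removed.

## 3. Iterated resampling

The chain $G_j$ is the Wright–Fisher model. Individual $h$ of generation $l$ has parent $\pi_l(h)$ in generation $l-1$. The individuals of generation $0$ are the *founders*, and founder $i$ passes the value $X_i$ to its descendants.

### 3.1 *Comparison with a branching process*

The Wright–Fisher model is a Poisson branching process conditioned on its size in every generation (Karlin and McGregor, 1964). The conditioning event has probability of about $n^{-j/2}$, which is too small to be used directly. We show that the final family sizes can nevertheless be compared at a polynomial cost.

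Let $p_0(z)=z$ and $p_{l+1}=\exp(p_l-1)$. These are the generating functions of the critical Poisson branching process. Put $\omega_l=p_l(0)$ and $\rho_l=1-\omega_l$. From $\rho_{l+1}=1-e^{-\rho_l}$ we get $1/\rho_{l+1}\ge1/\rho_l+1/2$. Hence

$$\rho_l\le\frac2{l+2},\qquad\exp\Big(\sum_{l=0}^{j-1}\rho_l\Big)\le(j+1)^2. \tag{3.1}$$

Fix $j\ge1$ and $1\le m\le n$. Following Kingman (1982), we describe the ancestry of the first $m$ individuals of generation $j$ by partitions. For $1\le l<j$, let $\Pi_l$ partition $[m]$ according to the ancestor in generation $j-l$.

For a map $\alpha:[m]\to[n]$, let $\mathscr C(\alpha)$ be the set of chains $(\Pi_1,\dots,\Pi_{j-1})$ in which each partition refines the next and $\alpha$ is constant on all blocks. Write $(n)_a=n(n-1)\cdots(n-a+1)$. Multiplying the transition probabilities shows that a given chain in $\mathscr C(\alpha)$ occurs together with $\alpha_j|_{[m]}=\alpha$ with probability

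$$n^{-m}\prod_{l=1}^{j-1}(n)_{|\Pi_l|}\,n^{-|\Pi_l|}. \tag{3.2}$$

Let $Z^{(m)}$ be the vector of fiber sizes of $\alpha_j|_{[m]}$. Let $Y=(Y_1,\dots,Y_n)$ have independent coordinates with generating function $p_j$.

**LEMMA 1.** *For $j\ge1$, every integer $r\ge1$ and every vector $y$,*

$$P(Y_1\ge r)\le4j\,P(Y_1=r), \tag{3.3}$$

$$e^{-n}\frac{n^m}{m!}\,P(Z^{(m)}=y)\le j^2P(Y=y). \tag{3.4}$$

**PROOF.** Telescoping products give

$$\sum_{r\ge0}P(Y_1>r)z^r=\frac{1-p_j(z)}{1-z}=\prod_{l=0}^{j-1}\int_0^1e^{-u\rho_l}e^{u(p_l(z)-\omega_l)}du,$$

$$\sum_{r\ge0}P(Y_1=r+1)z^r=\frac{p_j(z)-\omega_j}{z}=\prod_{l=0}^{j-1}e^{-\rho_l}\int_0^1e^{u(p_l(z)-\omega_l)}du.$$

Each $p_l-\omega_l$ has nonnegative coefficients. Chebyshev's inequality for oppositely monotone functions gives

$$\int_0^1u^re^{-u\rho_l}du\le\frac{\rho_{l+1}}{\rho_l}\int_0^1u^rdu.$$

Thus the first series is bounded, coefficient by coefficient, by $\rho_j\exp(\sum_{l<j}\rho_l)$ times the second. Now (3.1) proves (3.3).

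For (3.4), we may assume that $y$ is the vector of fiber sizes of some $\alpha:[m]\to[n]$. Apply the exponential formula repeatedly to the identity $p_{l+1}-\omega_{l+1}=\omega_{l+1}\{\exp(p_l-\omega_l)-1\}$. The result is

$$P(Y=y)\prod_iy_i!=\omega_j^n\sum_{\mathscr C(\alpha)}\prod_{l=1}^{j-1}\omega_l^{|\Pi_l|}. \tag{3.5}$$

For $0\le a\le n$,

$$\log\frac{(n)_a}{(n\omega_l)^a}\le\log\frac1{\omega_l}+n\int_{\omega_l}^1\log\frac u{\omega_l}\,du=\log\frac1{\omega_l}+n\log\frac{\omega_{l+1}}{\omega_l}.$$

By (3.1), $\prod_{l=1}^{j-1}\omega_l^{-1}\le j^2$. Also $\omega_1=e^{-1}$. So the product in (3.2) is at most $j^2e^n\omega_j^n\prod_l\omega_l^{|\Pi_l|}$. Sum over the chains and over the $m!/\prod_i y_i!$ maps with fiber sizes $y$, and compare with (3.5). ∎

### 3.2 *Concentration of estimable functionals*

**PROOF OF PROPOSITION 1.** By scaling, take $\zeta=1$. Let $\hat f$ be the statistic that estimates $f$.

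A *population* $\eta$ is a finite multiset of points, identified with its unnormalized d.f. Write $|\eta|$ for its size, $\bar\eta=\eta/|\eta|$, and $f(\eta)=f(\bar\eta)$. Call $\eta$ *regular* if $\|\eta-nF\|\le cn^{1/2}/8$. If $\eta$ is regular, or is obtained from a regular population by adding at most $n^{1/2}$ individuals, then $|\eta|\ge n/2$ and $\bar\eta\in B_n(F,c/2)$.

*Step 1: a gradient bound.* Put $g_t(\eta)=P_{\bar\eta}(\hat f>t)$, with value zero for the empty population. Suppose $|\eta|\ge n/2$. For an individual $x$, let $A_x$ be the event that $n$ draws from $\eta$ miss $x$. Then

$$p=P(A_x)\ge e^{-3},\qquad g_t(\eta-x)=P(\hat f>t\mid A_x).$$

The indicators of the $A_x$ are exchangeable and negatively correlated, so their covariance matrix is at most $p$ times the identity. Also $g_t(\eta-x)-g_t(\eta)$ equals $p^{-1}$ times the covariance of the indicators of $A_x$ and $\{\hat f>t\}$. Hence

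$$\sum_{x\in\eta}\{g_t(\eta-x)-g_t(\eta)\}^2\le\frac1{4p}\le6. \tag{3.6}$$

Let $h_t=\min\{1,(2g_t-\tfrac12)_+\}$, and let $\eta$ be regular. If $t>f(\eta)+1$, then $g_t\le e^310^{-3}<1/4$ at $\eta$ and at every $\eta-x$. So $h_t=0$ at all these populations. Similarly, $h_t=1$ at all of them if $t<f(\eta)-1$.

For $\ell>0$ and fixed $t$, define

$$w=\ell^{-1}\int_{t+1}^{t+\ell+1}h_u\,du,\qquad\Gamma(\eta)=\sum_{x\in\eta}\{w(\eta)-w(\eta-x)\}^2.$$

Always $\Gamma\le|\eta|$. By (3.6) and Minkowski's inequality, $\Gamma\le24$ when $|\eta|\ge n/2$. For regular $\eta$, only the levels $u$ with $|u-f(\eta)|\le1$ contribute, and so

$$\Gamma(\eta)\le96\,\ell^{-2}\,1\{f(\eta)>t\}. \tag{3.7}$$

For regular $\eta$ we also have $w=0$ when $f(\eta)\le t$, and $w=1$ when $f(\eta)>t+\ell+2$.

*Step 2: independent families.* Let $\eta$ now consist of $Y_i$ copies of $X_i$ for each $i$, with $Y$ independent of $X$. When $j=0$, all $Y_i$ equal one. We claim that, for every bounded function $a$ on the nonnegative integers,

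$$E\{a(Y_1)-a(0)\}^2\le CJ\lambda\,E[Y_1\{a(Y_1)-a(Y_1-1)\}^2]. \tag{3.8}$$

This is clear for $j=0$. For $j\ge1$, the Cauchy–Schwarz inequality gives

$$\{a(Y_1)-a(0)\}^2\le(1+\log j+Y_1/j)\sum_{r=1}^{Y_1}\min(r,j)\{a(r)-a(r-1)\}^2.$$

By (3.3), $E(Y_1-r\mid Y_1\ge r)\le4j$. After taking expectations, the coefficient of the $r$th squared difference is thus at most

$$\min(r,j)(5+\log j+r/j)P(Y_1\ge r)\le4j(6+\log j)\,rP(Y_1=r).$$

This proves (3.8).

The inequality of Efron and Stein (1981) bounds $\operatorname{Var}w(\eta)$ by the sum over $i$ of the mean squared effect of removing family $i$. Hence

$$\operatorname{Var}w(\eta)\le CJ\lambda\,E\Gamma(\eta). \tag{3.9}$$

To bound the contribution of irregular populations, write $\eta-nF=\sum_iV_i$, where $V_i=Y_i1\{X_i\le\cdot\}-F$. The maximal inequality for VC classes (van der Vaart and Wellner, 1996, Theorem 2.14.1) gives

$$E\Big\|\sum_iV_i\Big\|\le C(nEY_1^2)^{1/2}=C(nJ)^{1/2}.$$

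We use the following inequality of Yurinskii (1976). If independent random vectors satisfy $\sum_i E\|V_i\|^r\le r!B^2D^{r-2}$ for all integers $r\ge2$, then

$$P\Big\{\Big\|\sum_iV_i\Big\|>E\Big\|\sum_iV_i\Big\|+x\Big\}\le\exp\Big\{-\frac{x^2}{C(B^2+Dx)}\Big\}.$$

By (3.1) and (3.3), $EY_1^r\le r!C^rJ^{r-1}$. We may therefore take $B^2=CnJ$ and $D=CJ$. Since $n/J\ge c^2/J\ge\lambda^3/2$, for large $c$ we obtain

$$P(\eta\text{ irregular})\le e^{-c^2/(CJ)}\le e^{-\lambda^2},\qquad nP(|\eta|<n/2)\le ne^{-n/(CJ)}\le e^{-\lambda^2}. \tag{3.10}$$

Now follow the argument of Gromov and Milman (1983). Let $\mu$ be a median of $f(\eta)$ given that $\eta$ is regular, and put $\Psi(t)=P\{\eta\text{ regular},\ f(\eta)>t\}$. For $t\ge\mu$,

$$\operatorname{Var}w\ge P(w=0)P(w=1)\ge\tfrac14\Psi(t+\ell+2).$$

Take $\ell$ to be a large multiple of $(J\lambda)^{1/2}$. Then (3.7), (3.9) and (3.10) give

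$$\Psi(t+\ell+2)\le\tfrac12\Psi(t)+CJ\lambda e^{-\lambda^2}.$$

Iterate $\lceil50\lambda\rceil$ times, and repeat the argument for $-f$. Let $\mathscr B$ be the set of populations that are irregular or satisfy $|f-\mu|>A$, where $A=CJ^{1/2}\lambda^{3/2}$. We have shown that

$$P(\eta\in\mathscr B)\le c^{-30}. \tag{3.11}$$

Since $A+3\le\lambda^2J^{1/2}$ for large $c$, this settles the case $j=0$.

*Step 3: fixed population size.* Let $j\ge1$. Let $\eta_m$ consist of the first $m$ individuals of generation $j$, so that $\bar\eta_n=G_j$. Choose $m$ independently and uniformly among the integers in $[n-n^{1/2}/20,n]$. For each of these integers $e^{-n}n^m/m!\ge1/(Cn^{1/2})$. Summing (3.4) over $m$ and using (3.11) gives

$$P(\eta_m\in\mathscr B)\le Cj^2c^{-30}. \tag{3.12}$$

Given $G_j$, the population $\eta_m$ arises by deleting individuals at random, one at a time. By (3.6), each deletion changes $g_t$ by at most $(12/n)^{1/2}$ in mean absolute value. Therefore

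$$E\{|g_t(\eta_m)-g_t(\eta_n)|\mid G_j\}\le\tfrac14. \tag{3.13}$$

If $G_j\notin B_n(F,c/2)$, then $\eta_m$ is irregular. Suppose instead that $G_j$ is in this ball but $|f(G_j)-\mu|>A+3$. Take $t=\mu\pm(A+3/2)$, with the sign of $f(G_j)-\mu$. Whenever $\eta_m\notin\mathscr B$, the difference in (3.13) is at least $0.998$.

In both cases, $P(\eta_m\in\mathscr B\mid G_j)\ge1/2$. By (3.12), the two cases together have probability at most $Cj^2c^{-30}\le c^{-20}$. ∎

### 3.3 *Linearization*

Let $a_l$ be the size of the range of a composition of $l$ independent random maps. We first show that

$$E(a_l/n)^r\le C(l+1)^{-r}\qquad(1\le r\le4,\ 0\le l\le n). \tag{3.14}$$

The image of a set of size $a$ under one map has mean size $1+(n-1)\{1-(1-1/n)^{a-1}\}$. By Jensen's inequality, $y_l=E(a_l-1)/(n-1)$ satisfies $y_{l+1}\le1-e^{-y_l}$. Thus $Ea_l/n\le\rho_l+1/n$.

Now split the composition into four consecutive blocks of nearly equal length. Its range is no larger than that of any block, and the blocks are independent. Hence $Ea_l^4\le(Ea_{\lfloor l/4\rfloor})^4$, which proves (3.14).

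For $j\ge1$, let $S$ be the range of $\pi_2\circ\cdots\circ\pi_j$. This is the set of individuals in generation $1$ with descendants in generation $j$. Put

$$a=|S|,\qquad N_i=\#\{h\in S:\pi_1(h)=i\},\qquad R=\{i:N_i\ge1\}.$$

Given $S$, the vector $(N_i)$ is uniform multinomial with $a$ trials. Given all the maps, a function of $G_j$ depends only on the $X_i$ with $i\in R$.

**PROOF OF PROPOSITION 2.** For $j=0$ the bounds follow from $|W|\le1$, $\|L_1(\psi_W)\|_2\le\|L_0(\psi_W)\|_2$, and orthogonality. Let $j\ge1$. First,

$$\|\psi_W\|\le2P(1\in R)\le C/J.$$

Given the maps, take the Hoeffding decomposition $W=\sum_{I\subset[n]}W_I$ in the variables $X_i$ (Hoeffding, 1948; Efron and Stein, 1981). Then $\sum_IEW_I^2\le1$, and $W_I=0$ unless $I\subset R$. The components of the symmetric statistic $E(W\mid X)$ are the variables $E(W_I\mid X)$. For $r\le3$ and $|I|\ge r$,

$$\|E(W_I\mid X)\|_2^2\le P(I\subset R)\,EW_I^2\le E(a/n)^r\,EW_I^2.$$

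Summing and using (3.14) proves all the assertions that involve $L_0$.

Next condition on $X$, and decompose in the variables $\pi_1(h)$. A given pair of indices lies in $S$ with probability at most $E(a/n)^2$. The same argument shows that $D_1W$ is within $C/J$ in $L^2$ of its first-order part $\sum_h\chi_{\pi_1(h)}$. By symmetry,

$$\chi_i=\sum_hE[W(1\{\pi_1(h)=i\}-n^{-1})\mid X]=E\{W(N_i-a/n)\mid X\},$$

because the indices $h\notin S$ contribute zero. Since $\sum_i\chi_i=0$,

$$\Big\|\sum_h\chi_{\pi_1(h)}-L_1(\psi_W)\Big\|_2^2\le E\sum_i\{\chi_i-\psi_W(X_i)\}^2=\sum_IE\sum_i\chi_{iI}^2, \tag{3.15}$$

where the Hoeffding components are

$$\chi_{iI}=E[W_I(N_i-a/n-1\{I=\{i\}\})\mid X].$$

For $I=\emptyset$ they vanish by symmetry. For the other sets $I$, let $u\in R^n$ be a unit vector with coordinate average $\bar u$, and put

$$V=\sum_iu_i(N_i-a/n)=\sum_{h\in S}(u_{\pi_1(h)}-\bar u).$$

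Direct computation gives

$$E\{N_1(V-u_1)^2\mid S\}\le\frac an\Big(\bar u^2+\frac{a-1}n\Big)\le\Big(\frac an\Big)^2,$$

$$E(N_1N_2V^2\mid S)\le\Big(\frac an\Big)^2\{(u_1+u_2-2\bar u)^2+1\}\le3\Big(\frac an\Big)^2.$$

Relabel so that either $I=\{1\}$ or $I\supset\{1,2\}$. The indicator of $I\subset R$ is at most $N_1$ in the first case and at most $N_1N_2$ in the second. The Cauchy–Schwarz inequality therefore gives

$$\Big(\sum_iu_i\chi_{iI}\Big)^2\le CJ^{-2}E(W_I^2\mid X).$$

Take the supremum over $u$, and substitute in (3.15). ∎

### 3.4 *Comparison of the sample and the resample*

The resample contains repeated copies of the original observations. The next lemma shows that a distant generation carries very little information about which observations were repeated. Without the conditioning, the norm in the lemma would be of order $J^{-1}$, which is too large for Theorem 2.

**LEMMA 2.** *For $1\le j\le n$,*

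$$\|E\{(N_1-1)_+\mid\alpha_j\}\|_2\le CJ^{-3/2}\log(2J).$$

**PROOF.** We may assume $j\ge4$. By (3.14),

$$E\{(N_1-1)^2;\,N_1\ge3\}\le E(N_1)_3\le CJ^{-3}.$$

It remains to bound $P(N_1=2\mid\alpha_j)$.

Use the partitions of Section 3.1 with $m=n$. Let $\nu_g$ be the number of blocks of $\Pi_{j-g}$ in $\alpha_j^{-1}(1)$. It counts the descendants of founder $1$ in generation $g$ who have descendants in generation $j$. Thus $\nu_1=N_1$, and $\nu_g$ is nondecreasing.

For each power of two $r\ge1$ with $4r\le j$, let $E_r=\{\nu_1=\nu_r=2<\nu_{2r}\}$. For the first power of two with $4r>j$, let $E_r=\{\nu_1=\nu_r=2\}$. These events partition $\{N_1=2\}$. We show that

$$P(E_r\mid\alpha_j)\le1/r,\qquad P(E_r)\le Crj^{-3}. \tag{3.16}$$

Fix $\alpha_j=\alpha$. Take a chain with $\nu_1=\nu_r=2$ and an integer $0\le h<r$. In the last $h$ partitions of the chain, merge the two blocks in $\alpha^{-1}(1)$. The new chain belongs to $\mathscr C(\alpha)$. Its probability (3.2) is no smaller, because $(n)_an^{-a}$ is nonincreasing in $a$.

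The new chain determines $h$, which is the number of its partitions having $\alpha^{-1}(1)$ as a block. It also determines the old chain, because the two blocks remain visible in $\Pi_{j-r}$. Summing probabilities over this injection proves the first bound in (3.16).

For the last value of $r$, the second bound follows from $P(N_1=2)\le E(a/n)^2$. For the other values, $E_r$ requires three distinct individuals of generation $2r$ with the following properties:

- all three have descendants in generation $j$;
- they have exactly two ancestors in generation $1$;
- both of those ancestors have parent $1$.

By (3.14), the expected number of triples with the first property is at most $C(n/j)^3$. The other two properties depend on the independent maps $\pi_1,\dots,\pi_{2r}$. For a given triple, their joint probability is at most $(6r/n)n^{-2}$. This proves (3.16).

It follows that $\|P(E_r\mid\alpha_j)\|_2^2\le P(E_r)/r\le Cj^{-3}$. Summing the norms over $r$ completes the proof. ∎

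**PROOF OF PROPOSITION 3.** Put $\theta=J^{-1/2}$, so that $n^{-1}\le2\theta^2$. In this proof, $A\lesssim B$ means $|A|\le C\{t(1+|s|)\}^\kappa B$. Define

$$\bar\psi=L_0/n,\qquad\varphi=Ee^{\mathrm is\psi_1},\qquad\hat\varphi=n^{-1}\sum_ie^{\mathrm is(\psi_i-\bar\psi)},$$

$$r_i=e^{\mathrm is\psi_i}-\mathrm is\psi_i-\varphi,\qquad U=\sum_ir_i .$$

The $r_i$ are independent and centered, with $|r_i|\lesssim\theta^2$ and $nE|r_1|^2\lesssim\theta^2$. Hence $\|U\|_4\lesssim\theta$. Likewise $\|L_0\|_8\lesssim1$, $\|\sum_i\psi_i^2\|_8\lesssim1$, and $1-\varphi\lesssim n^{-1}$. Taylor's formula gives

$$|n(\hat\varphi-\varphi)-U|\le n^{-1}\Big(s^2L_0^2+|s|^3|L_0|\sum_i\psi_i^2\Big).$$

By (2.15), there is therefore a function $\Omega$ of $X$, with $\|\Omega\|_2\lesssim\theta^2$, such that

$$|\hat\varphi^m-\varphi^m-\gamma_mU|\le(m/n)\,\Omega\qquad(0\le m\le n). \tag{3.17}$$

Here $\gamma_0=0$, and $\gamma_m=(m/n)\varphi^{m-1}$ for $m\ge1$.

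*Proof of (2.7).* Let $\Lambda=\sum_i\psi_i(e^{\mathrm is\psi_i}-1)$. Then $\|\Lambda\|_2\lesssim1$ and $\|\Lambda-E\Lambda\|_2\lesssim\theta$. We have

$$E(L_0e^{\mathrm isL_0})=\varphi^{n-1}E\Lambda,$$

$$E(L_1e^{\mathrm isL_1}\mid X)=\hat\varphi^{n-1}e^{-\mathrm is\bar\psi}\Big\{\Lambda-\bar\psi\sum_i(e^{\mathrm is\psi_i}-1)\Big\}.$$

The last sum has $L^2$ norm $\lesssim1$, and $\|\bar\psi\|_2\lesssim n^{-1}$. So the second expression differs from $\hat\varphi^{n-1}\Lambda$ by $\lesssim n^{-1}$ in $L^1$. Now use (3.17) and

$$E(U\Lambda)=E\{U(\Lambda-E\Lambda)\}\lesssim\theta^2.$$

*Proof of (2.6).* The case $j=0$ is trivial. For $j\ge1$, put

$$a'=|R|,\qquad u=\sum_{i\in R}\psi_i,\qquad y=\sum_i(N_i-1)_+\psi_i-\frac anL_0,\qquad V=e^{\mathrm isu}-\varphi^{a'}.$$

Then $u+y=\sum_{h\in S}(\psi_{\pi_1(h)}-\bar\psi)$. Integrating out the $X_i$ with $i\notin R$ gives

$$E(e^{\mathrm isL_0}D_0W)=E(W\varphi^{n-a'}V). \tag{3.18}$$

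Integrating out the $\pi_1(h)$ with $h\notin S$ gives

$$E(e^{\mathrm isL_1}D_1W)=E[W\hat\varphi^{n-a}\{e^{\mathrm is(u+y)}-\hat\varphi^a\}]. \tag{3.19}$$

The maps are independent of $X$, and $E(N_1-1)_+^2\le E(a/n)^2$. Thus (3.14) yields

$$\|u\|_2+\|V\|_2\lesssim\theta,\qquad\|y\|_2\lesssim\theta^2,\qquad E(a-a')/n\lesssim\theta^4.$$

In particular, replacing $a$ by $a'$ in a power of $\varphi$ costs $\lesssim\theta^4$ in $L^1$. By (3.17), $\|\hat\varphi^a-\varphi^a\|_1\lesssim\theta^3$. Also

$$|e^{\mathrm is(u+y)}-e^{\mathrm isu}-\mathrm isy|\le s^2(y^2+|uy|).$$

The expression in braces in (3.19) therefore equals $V+\mathrm isy$, up to $\lesssim\theta^3$ in $L^1$.

Expand $\hat\varphi^{n-a}$ by (3.17). The products $\Omega V$, $(|U|+\Omega)y$ and $(\varphi^{n-a}-\varphi^n)y$ all have $L^1$ norm $\lesssim\theta^3$. Up to an error of that size, the difference between (3.19) and (3.18) is thus

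$$E(W\gamma_{n-a}VU)+\mathrm is\varphi^nE(Wy). \tag{3.20}$$

Given the maps, $WV$ depends only on the $X_i$ with $i\in R$. In the first term of (3.20) we may therefore replace $U$ by $\sum_{i\in R}r_i$, whose $L^2$ norm is $\lesssim\theta^2$. That term is $\lesssim\theta^3$. For the same reason,

$$E\{W(a/n)L_0\}=E\{W(a/n)u\}\lesssim\theta^3.$$

Finally, $W$ is a function of $(X,\alpha_j)$, and the $\psi_i$ are independent and centered. Hence

$$\Big|E\Big\{W\sum_i(N_i-1)_+\psi_i\Big\}\Big|\le\Big\|\sum_iE\{(N_i-1)_+\mid\alpha_j\}\psi_i\Big\|_2\le t\,\|E\{(N_1-1)_+\mid\alpha_j\}\|_2.$$

Lemma 2 bounds this by $Ct\,\theta^3\log(2J)$, which proves (2.6). ∎
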